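# Restricted Robust Deviation over Matroids When Coefficients May Move in Both Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $r$-restricted robust deviation criterion minimizes the largest regret when at most $r$ profits fall below their upper bounds. We study the same criterion when each profit has a forecast anywhere in its interval and at most $r$ forecasts are wrong, in either direction. The linear program behind the known one-sided algorithm is then no longer integral, but we show that a single parity correction closes the gap. For arbitrary $r$ and arbitrary forecasts, this solves the problem in $O(n^3)$ time over uniform matroids and in polynomial time over partition matroids. For fixed $r$, the complexity over general matroids depends on where the forecasts lie. If all are at or above the midpoints of their intervals, or all are at or below them, the problem is solvable in $n^{r+O(1)}$ time over every matroid given by an independence oracle. If two relative positions on opposite sides of the midpoint are allowed, it is strongly NP-hard for spanning trees for every fixed $r\ge 2$.

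**Key words.** Maximization over matroids, minmax regret, two-sided budgeted uncertainty, $r$-restricted robust deviation.

## 1 Introduction

This paper asks what becomes of the $r$-restricted robust deviation criterion of Yaman, Karaşan and Pınar [14] when profits may turn out better than forecast as well as worse. Their criterion combines robust deviation, or minmax regret [12], with the budget of Bertsimas and Sim [3, 4]. Every profit is expected at the upper end of its interval, and at most $r$ profits fall short.

For each of the two parent criteria, this choice of forecast is harmless. Unrestricted robust deviation does not use a forecast, and the worst absolute performance of a solution is never caused by a profit that rises. The choice matters only when the two are combined. A rejected item that does unexpectedly well causes regret, just as a selected item that does badly does, and both events draw on the same budget.

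The exact algorithms we know of for matroids treat either no budget or a one-sided budget. Averbakh [2] and Conde [7] solved the unrestricted problem over a uniform matroid, that is, for selecting $p$ items out of $n$. The one-sided restricted problem was solved in $O(n^3)$ time over a uniform matroid in [14], and in $O(n^5)$ time over a partition matroid by Goerigk and Hartisch [11, Theorem 14]. Both algorithms dualize a linear program that computes the regret of a given solution. For spanning trees the unrestricted problem is NP-hard [1], and hence so is the restricted problem when $r$ is part of the input [14]. This says nothing about small $r$, although the experiments of [14] suggest that small values already give most of the protection. For two-sided uncertainty that is symmetric about the forecast, optimizing the forecast gives a 2-approximation [8], and it is optimal when there are no constraints [6, Theorem 5].

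We allow arbitrary forecasts. Exchanging a selected item for a rejected one may then use two units of budget, and the linear program overestimates the regret already for two items. We show that parity is the only obstruction and obtain three results.

- For arbitrary forecasts and arbitrary $r$, the problem is solvable in $O(n^3)$ time over uniform matroids, which is the bound obtained in [14] for the one-sided case. It is solvable in polynomial time over partition matroids (Theorems 3 and 4).
- If no forecast is below its midpoint, or no forecast is above it, the problem is solvable in $n^{r+O(1)}$ time over every matroid (Theorem 5). This covers both the model of [14] and the symmetric model of [4], and we know of no earlier result of this kind for either. For deterministic oracle algorithms, the exponent is optimal up to an additive constant (Proposition 2).
- For every fixed $r\ge2$, any two relative positions on opposite sides of the midpoint make the spanning tree problem strongly NP-hard (Theorem 6).

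Several tools are borrowed. The enumeration of critical multipliers follows [3, 14]. Our exchange inequality is a version of the axiom for valuated delta-matroids [9], and the way we use it to pass from local to global optimality is standard in discrete convex analysis [13]. The parity correction is in the spirit of Edmonds' odd-set inequalities [10].

Section 2 defines the problem and Section 3 proves the parity-corrected formulas. Section 4 treats uniform and partition matroids, Section 5 treats general matroids, and Section 6 concludes.

## 2 Background

Let $F$ be the set of bases of a matroid on a set $N$ of $n$ items. We identify sets with their incidence vectors, write $\triangle$ for symmetric difference, and put $c(Z)=\sum_{i\in Z}c_i$. All congruences are modulo 2. Running times count arithmetic operations, comparisons and independence tests. Graphs may have parallel edges.

Item $i$ has an interval $[l_i,u_i]$ and a *forecast* $m_i\in[l_i,u_i]$. Put $a_i=m_i-l_i$ and $b_i=u_i-m_i$. For an integer $1\le r\le n$, let
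$$S(r)=\{c:\ l\le c\le u,\ c_i\ne m_i\text{ for at most $r$ items}\}.$$

**Definition 1** The *$r$-restricted robust deviation* of $x\in F$ is
$$d^r_x=\max_{c\in S(r)}\ \max_{y\in F}\ \bigl(c(y)-c(x)\bigr).$$
Problem $r$-RRD is to minimize $d^r_x$ over $F$.

The problem of [14] is the case $m=u$, and the symmetric model is the case $a=b$. Since regret is convex in $c$, replacing $S(r)$ by its convex hull does not change the problem.

For any $x\in\{0,1\}^N$, put $\sigma_i=1-2x_i$. Put $v_i=a_i$ if $x_i=1$ and $v_i=b_i$ if $x_i=0$. Thus $m_i+\sigma_iv_i$ is the endpoint that is unfavorable to $x$. For $Z\subseteq N$, define
$$H_x(Z)=\max_{y\in F}\ \bigl[m(y)+v\bigl(Z\cap(x\triangle y)\bigr)\bigr].\tag{1}$$
The maximizers in (1) are the optimal bases of the scenario in which the items of $Z$ take their unfavorable endpoints and all others take their forecasts. So $H_x(Z)$ can be computed by the greedy algorithm. It depends only on the coordinates of $x$ in $Z$, and
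$$H_x(Z)\le H_x(Z+i)\le H_x(Z)+v_i.\tag{2}$$

**Proposition 1** For $x\in F$, $\ d^r_x=\max_{|Z|=r}H_x(Z)-m(x)$.

**Proof.** If $c$ differs from $m$ only on $Z$, then $c(y)-c(x)\le m(y)-m(x)+v(Z\cap(x\triangle y))$. Equality holds when the items of $Z$ take their unfavorable endpoints. By (2) we may take $|Z|=r$. $\square$

**Example.** Select one of two items, with $m=(3,0)$, $a=b=(2,2)$ and $x=(1,0)$. The largest regrets with zero, one and two deviations are $0$, $0$ and $1$. Hence $d^1_x=0$. Dualizing the budget allows the average of the first and last scenarios and gives the value $1/2$.

## 3 Structural Results and Formulation

In this section we determine the gap seen in the example, first for every matroid and then explicitly for the uniform matroid. We use the symmetric exchange theorem [5]: if $y,y'\in F$ and $e\in y\setminus y'$, there is $f\in y'\setminus y$ such that $y\triangle\{e,f\}$ and $y'\triangle\{e,f\}$ are both bases.

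Let $\Gamma$ be the set of all distances $|s-t|$ with $s,t\in\{l_i,m_i,u_i:i\in N\}$. It has $O(n^2)$ elements and contains $0$.

**Lemma 1** Let $x\in\{0,1\}^N$ and $H=H_x$.

a. If $P,Q\subseteq N$ and $e\in P\triangle Q$, there is $D\subseteq P\triangle Q$ with $e\in D$ and $|D|\le2$ such that
$$H(P)+H(Q)\le H(P\triangle D)+H(Q\triangle D).\tag{3}$$

b. If $i,j\notin Z$ are distinct and $x_i=x_j$, then $H(Z+i+j)+H(Z)\le H(Z+i)+H(Z+j)$.

c. If $i\notin Z$, then $H(Z+i)-H(Z)\in\Gamma$.

**Proof.** For part a, let $y$ and $y'$ attain $H(P)$ and $H(Q)$. If $y_e=y'_e$, put $J=\{e\}$. Otherwise put $J=\{e,f\}$, where $f$ is a symmetric exchange partner of $e$. Interchange the coordinates in $J$ between the pairs $(y,P)$ and $(y',Q)$. This gives two bases and the sets $P\triangle D$ and $Q\triangle D$, where $D=J\cap(P\triangle Q)$. The objective in (1) is a sum over items, so the total of the two values is unchanged. This proves (3).

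For part b, take $P=Z+i+j$ and $Q=Z$, with $y,y'$ as above. If $y_i=x_i$ or $y'_i\ne x_i$, moving $i$ from $P$ to $Q$ while keeping both bases does not decrease the total, and we are done. The same holds for $j$. Otherwise $y_i=y_j\ne y'_i=y'_j$. Then $j$ cannot be an exchange partner of $i$, so the construction of part a with $e=i$ gives $D=\{i\}$, as required.

For part c, move coefficient $i$ a distance $t\in[0,v_i]$ from $m_i$ towards its unfavorable endpoint. The value of (1) becomes $\max\{A,B+t\}$, where $A$ and $B$ are the optima for $Z$ subject to $y_i=x_i$ and $y_i\ne x_i$, respectively (possibly $-\infty$). The total increase is $0$, $v_i$, or $v_i-t_0$ for a breakpoint $t_0$. The greedy basis depends only on the order of the coefficients, so at a breakpoint coefficient $i$ equals another coefficient. In each case the increase belongs to $\Gamma$. $\square$

For $\mu\ge0$, put
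$$G_{x,\mu}(Z)=H_x(Z)-\mu|Z|.$$
We write $G$ when $x$ and $\mu$ are understood. Inequality (3) also holds for $G$, because $|P\triangle D|+|Q\triangle D|=|P|+|Q|$.

**Lemma 2**

a. A set $Z$ maximizes $G$ if and only if $G(Z\triangle D)\le G(Z)$ whenever $|D|\le2$.

b. If $Z$ maximizes $G$, then the maximum of $G(Q)$ over $|Q|\not\equiv|Z|$ is attained at a set $Z\triangle\{e\}$.

**Proof.** Suppose the condition of part a holds, and let $Q$ be a maximizer with $|Z\triangle Q|$ smallest. If $Q\ne Z$, then (3) gives $G(Q\triangle D)\ge G(Q)$, and $Q\triangle D$ is closer to $Z$. Hence $Q=Z$. The converse is clear.

For part b, let $Q$ be a best set of the opposite parity, again closest to $Z$. Apply (3) with any $e\in Z\triangle Q$. The case $|D|=2$ gives the same contradiction. So $D=\{e\}$, and $G(Q\triangle\{e\})\le G(Z)$ implies $G(Z\triangle\{e\})\ge G(Q)$. $\square$

**Definition 2** A *certificate* for $x$ is a triple $(Z,\mu,\delta)$ with $Z\subseteq N$ and $\mu,\delta\ge0$ such that

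- (C1) $Z$ maximizes $G=G_{x,\mu}$;
- (C2) $G(Z\triangle\{i\})\le G(Z)-\delta$ for all $i\in N$;
- (C3) $\delta=0$ or $|Z|\not\equiv r$.

Its *value* is $r\mu+G(Z)-\delta-m(x)$.

Let $\mathcal K$ be the set of pairs $(\mu,\delta)$ with $\mu=(\gamma+\gamma')/2$ and $\delta\in\{0,|\gamma''-\mu|\}$ for some $\gamma,\gamma',\gamma''\in\Gamma$. This set has polynomial size and does not depend on $x$.

**Theorem 1** For every matroid and every $x\in F$, $d^r_x$ is the smallest value of a certificate for $x$. The minimum is attained with $|Z|\in\{r-1,r\}$ and $(\mu,\delta)\in\mathcal K$.

**Proof.** Take any certificate and any $Q$ with $|Q|=r$. Then $G(Q)\le G(Z)-\delta$, by (C1) if $\delta=0$ and by Lemma 2b otherwise. By Proposition 1, the value of the certificate is at least $d^r_x$.

To construct a tight certificate, let $\mu\ge0$ be the smallest number at which some maximizer of $G_{x,\mu}$ has at most $r$ elements. It exists by continuity, since $\emptyset$ is a maximizer for large $\mu$. If $\mu=0$, use (2) to enlarge this maximizer to a maximizer $Z$ of size $r$. Then $(Z,0,0)$ is tight.

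Suppose $\mu>0$. By continuity from the left, some maximizer has more than $r$ elements. Choose maximizers $P,Q$ with $|P|\le r<|Q|$ and $|P\triangle Q|$ smallest, and apply (3). Then $P\triangle D$ is a maximizer closer to $Q$ than $P$ is, so $|P\triangle D|>r$. As $|D|\le2$, this forces $D\cap P=\emptyset$, and we may take $Q=P\cup D$. Now $\mu|D|=H_x(P\cup D)-H_x(P)$, so $\mu$ has the required form by Lemma 1c. If $|P|=r$, then $(P,\mu,0)$ is tight.

The remaining case is $|P|=r-1$ and $|Q|=r+1$. Put
$$g=\max_{|R|\equiv r}G(R),\qquad\delta=G(P)-g.$$
Then $(P,\mu,\delta)$ is a certificate of value $r\mu+g-m(x)$, and $(\mu,\delta)\in\mathcal K$ by Lemmas 2b and 1c. It is tight if $g$ is attained by a set of size $r$. Assume that it is not.

If $g$ is attained by a set $R$ with $|R|\ge r+2$, choose such a set closest to $P$. Apply (3) to $P$ and $R$ with $e\in R\setminus P$.

- If $D=\{e\}$, then $G(P+e)\ge g$ and $|P+e|=r$, a contradiction.
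- If $|D|=2$, then $R\triangle D$ attains $g$ and is closer to $P$. It has at least $r$ elements, hence at least $r+2$ by assumption. This contradicts the choice of $R$.

If $g$ is attained by a set $R$ with $|R|\le r-2$, the same argument applies with $Q$ in place of $P$ and $e\in Q\setminus R$. $\square$

We now turn to the uniform matroid $F=\{x\in\{0,1\}^N:\sum_ix_i=p\}$. Give each item one of three states. It is *idle* if $y_i=x_i$, *ordinary* ($o_i=1$) if $y_i\ne x_i$ at the forecast profit, and *deviating* ($z_i=1$) if $y_i\ne x_i$ at the unfavorable profit. By Proposition 1, $d^r_x$ is the integer optimum of
$$
\begin{aligned}
\max\quad&\sum_i\bigl(\sigma_im_i(o_i+z_i)+v_iz_i\bigr)\\
\text{s.t.}\quad&\sum_i\sigma_i(o_i+z_i)=0,\qquad\sum_iz_i+s=r,\\
&o_i+z_i\le1,\quad o_i,z_i\ge0\quad\forall i\in N,\qquad s\ge0.
\end{aligned}\tag{4}
$$
For $\lambda\in\mathbb R$ and $\mu\ge0$, define
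$$\alpha_i=\sigma_i(m_i-\lambda),\qquad\beta_i=\max\{0,\alpha_i+v_i-\mu\},\qquad T=\{i:\alpha_i>\beta_i\},$$
$$L_x(\lambda,\mu)=r\mu+\sum_i\max\{\alpha_i,\beta_i\},$$
$$\delta_x(\lambda,\mu)=\begin{cases}\min\{\mu,\ \min_i|\alpha_i-\beta_i|\}&\text{if }|T|\not\equiv r,\\0&\text{otherwise.}\end{cases}$$

**Theorem 2** For a uniform matroid and $x\in F$,
$$d^r_x=\min_{\lambda\in\mathbb R,\ \mu\ge0}\bigl(L_x(\lambda,\mu)-\delta_x(\lambda,\mu)\bigr).$$
The minimum is attained at every minimizer of $L_x$.

**Proof.** On the feasible set of (4), the objective equals
$$r\mu-\mu s+\sum_i\bigl(\alpha_io_i+(\alpha_i+v_i-\mu)z_i\bigr).\tag{5}$$
Consider an integer solution and its set $O$ of ordinary items. The number of items that are not idle is even, so $|O|+s\equiv r$. If $|T|\not\equiv r$, then $s\ge1$ or $O\ne T$. In the first case (5) is at most $L_x-\mu$. In the second it is at most $L_x-|\alpha_i-\beta_i|$ for any $i\in O\triangle T$. Since (5) never exceeds $L_x$, we have $d^r_x\le L_x-\delta_x$ everywhere.

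Now let $(\lambda,\mu)$ minimize $L_x$. By linear programming duality, $L_x(\lambda,\mu)$ is the optimum of the relaxation (4). Take an optimal extreme point. If it is integral, then $d^r_x=L_x$ and we are done. So assume it is fractional.

Associate with item $i$ the point $(\sigma_i(o_i+z_i),z_i)$. It ranges over the triangle whose vertices $(0,0)$, $(\sigma_i,0)$ and $(\sigma_i,1)$ are the three states. Associate with the slack the point $(0,s)$ on a ray. The two equations say that these points add up to $(0,r)$.

At an extreme point, the direction spaces of the smallest faces containing these points are linearly independent. If all points but one were vertices, the last would be integral too. Hence exactly two points lie in the relative interiors of edges, the ray counting as an edge, and all others are vertices. The possible edge directions are $(1,0)$, $(0,1)$, $(1,1)$ and $(-1,1)$. Every pair has determinant $\pm1$, which would force integrality, except the last pair. For that pair, $t(1,1)+t'(-1,1)\in\mathbb Z^2$ with $0<t,t'<1$ gives $t=t'=1/2$.

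So there are items $j,k$ with $\sigma_j=-\sigma_k$, each half idle and half deviating. All other items are integral, and $s=0$. The other items add up to $(0,r-1)$, so the set $O$ of ordinary items satisfies $|O|\equiv r-1$. Since (5) equals $L_x$, every state used with positive weight attains $\max\{\alpha_i,\beta_i\}$. Put
$$\delta^*=\min\{\mu,\ \min_i|\alpha_i-\beta_i|\}.$$
If $\delta^*>0$, then $T=O$. Hence $\delta_x=\delta^*$ whether or not $\delta^*$ is positive.

It remains to round the solution at a loss of $\delta^*$. Items $j$ and $k$ now contribute $(0,1)$. By making each of them either idle or deviating, we can change this contribution at no loss to $(0,0)$, $(0,2)$, $(1,1)$ or $(-1,1)$. They can therefore compensate a change of $\pm(1,0)$ or $\pm(0,1)$ elsewhere.

- If $\delta^*=\mu$, set $s=1$ and compensate.
- If $\delta^*=|\alpha_i-\beta_i|$ with $i\notin\{j,k\}$, switch $i$ between the ordinary state and the better of its other two states, and compensate.
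- If $\delta^*=|\alpha_i-\beta_i|$ with $i\in\{j,k\}$, make $i$ ordinary and the other item of the pair deviating. They still contribute $(0,1)$.

Each case gives an integer solution of value $L_x-\delta^*$. $\square$

## 4 Solvability Status for Uniform and Partition Matroids

The correction $\delta_x$ is not a sum over items. However, requiring it to reach a given positive threshold only forbids individual choices and imposes one parity condition. This is the basis of both algorithms in this section.

**Theorem 3** Over a uniform matroid, problem $r$-RRD can be solved in $O(n^3)$ time for arbitrary forecasts and arbitrary $r$.

**Proof.** Consider the $5n+1$ lines
$$\mu=0,\quad\lambda=m_i,\quad\mu=a_i,\quad\mu=b_i,\quad\lambda-\mu=l_i,\quad\lambda+\mu=u_i\qquad(i\in N).$$
For every $x\in F$, the function $L_x$ is bounded below on $\mu\ge0$ and affine on each cell of this arrangement. No cell contains a line, so $L_x$ is minimized at a vertex. By Theorem 2, it suffices to minimize $L_x-\delta_x$ over $x$ in $O(n)$ time at each of the $O(n^2)$ vertices with $\mu\ge0$.

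Fix a vertex. For each item $i$ and each choice $x_i=\xi\in\{0,1\}$, let
$$\varphi_i^\xi=\max\{\alpha_i,\beta_i\},\qquad\varepsilon_i^\xi=|\alpha_i-\beta_i|,$$
and let $t_i^\xi$ be the indicator of $\alpha_i>\beta_i$. Define
$$\Pi(\delta)=\min\Bigl\{\sum_i\varphi_i^{x_i}:\ x\in F,\ \ \sum_it_i^{x_i}\not\equiv r,\ \ \varepsilon_i^{x_i}\ge\delta\ \ \forall i\Bigr\},$$
with value $+\infty$ if there is no such $x$. By the definition of $\delta_x$,
$$\min_{x\in F}(L_x-\delta_x)=r\mu+\min\Bigl\{\min_{x\in F}\sum_i\varphi_i^{x_i},\ \ \min_\delta\bigl(\Pi(\delta)-\delta\bigr)\Bigr\},\tag{6}$$
where $\delta$ ranges over $\mu$ and the numbers $\varepsilon_i^\xi\le\mu$. The first inner minimum is found by taking the $p$ smallest *keys* $\kappa_i=\varphi_i^1-\varphi_i^0$.

We first sort the keys and the numbers $\varepsilon_i^\xi$ in linear time. Each of them is given by one of a bounded number of formulas $A_i+B(\lambda,\mu)$, where $A_i$ is a fixed linear combination of $l_i,m_i,u_i$ and $B$ does not depend on $i$. Before visiting any vertex, sort the items by $A_i$ once for each formula. At a vertex, extract from each list the items to which its formula applies, and merge these boundedly many lists.

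Next, process the values of $\delta$ in increasing order. Each choice $(i,\xi)$ becomes forbidden at most once, and this fixes $x_i=1-\xi$. Let $q$ be $p$ minus the number of items fixed at 1. We stop if an item has both choices forbidden, or if $q$ is negative or exceeds the number of free items, since all later problems are then infeasible.

Divide the free items into two classes according to whether $t_i^0\ne t_i^1$ or $t_i^0=t_i^1$. Computing $\Pi(\delta)$ means choosing $q$ free items of smallest total key, where the number $k$ taken from the first class has a prescribed parity. For given $k$ one takes a prefix of each sorted class, and the resulting cost is convex in $k$. So either the $q$ smallest keys have the right parity, or the optimum, if it exists, is obtained by changing their value of $k$ by one.

Keep the classes in sorted doubly linked lists, with pointers to the ends of the prefixes that form the $q$ smallest keys. Keep the current costs and parities as well. When an item is fixed and deleted, the number of selected free items differs from the new $q$ by at most one, so one pointer move restores the selection. Each update and each evaluation of $\Pi(\delta)$ takes constant time, and (6) is computed in $O(n)$ time. The solution itself is reconstructed once, for the best value found. $\square$

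**Theorem 4** Over a partition matroid, problem $r$-RRD can be solved in polynomial time for arbitrary forecasts and arbitrary $r$.

**Proof.** The bases take a prescribed number of items from each part. Parts from which no item or every item is taken do not affect the regret, so we delete them and reduce $r$ to the number of remaining items if necessary.

By Theorem 1, it suffices to find, for each $(\mu,\delta)\in\mathcal K$, a pair $(x,Z)$ giving a certificate of smallest value. The quantity $G(Z)-m(x)$ is a sum over the parts, and (C1) and (C2) hold if and only if they hold in each part. Only (C3) links the parts. It is therefore enough to solve each part for both parities of $|Z|$ and to combine the answers by a dynamic program with two states.

Consider one part, from which $p$ items are taken. Label each item by $(x_i,y_i,z_i)\in\{0,1\}^3$, where $z$ is the incidence vector of $Z$, and require $\sum_ix_i=\sum_iy_i=p$. For a number $\lambda$, put
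$$\psi_i(\eta,\zeta)=(m_i+\sigma_iv_i\zeta-\lambda)(\eta-x_i)-\mu\zeta,\qquad\eta,\zeta\in\{0,1\}.$$
Then
$$\sum_i\psi_i(y_i,z_i)=m(y)+v(Z\cap(x\triangle y))-\mu|Z|-m(x).$$
Impose the condition
$$(y_i,z_i)\text{ maximizes }\psi_i\text{ for every }i.\tag{7}$$
It implies that (C1) holds, that $y$ attains $H_x(Z)$, and that $G(Z)-m(x)=\sum_i\psi_i(y_i,z_i)$.

Conversely, suppose (C1) holds and $y$ attains $H_x(Z)$. Then each $z_i$ is optimal given $y_i$, and $y$ consists of $p$ largest items for the weights $m_i+\sigma_i\max\{v_i-\mu,0\}$. So (7) holds when $\lambda$ is the $p$-th largest of these weights. It therefore suffices to try $\lambda\in\{m_i,\,l_i+\mu,\,u_i-\mu:i\in N\}$.

To handle (C2), put $c_i=m_i+\sigma_iv_iz_i$ and guess
$$\tau_0=\min\{c_j:y_j=1\},\qquad\tau_1=\max\{c_j:y_j=0\}.$$
Each has $O(n)$ possible values. Reversing $z_i$ changes only $c_i$, say to $c_i'$. A new optimal basis is either $y$ or the result of exchanging $i$ with an item of profit $\tau_{y_i}$. Hence
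$$G(Z\triangle\{i\})-G(Z)=\max\{c'_i,\tau_{y_i}\}-\max\{c_i,\tau_{y_i}\}-(c'_i-c_i)x_i-\mu(1-2z_i).$$

Once $\lambda,\tau_0,\tau_1$ are fixed, conditions (7) and (C2) only restrict the labels available to each item. So do the requirements $c_i\ge\tau_0$ when $y_i=1$ and $c_i\le\tau_1$ when $y_i=0$. A dynamic program over the items now minimizes $\sum_i\psi_i(y_i,z_i)$. Its state records $\sum x_i$, $\sum y_i$, the parity of $\sum z_i$, and whether each of $\tau_0$ and $\tau_1$ has been attained. $\square$

## 5 Solvability Status for General Matroids

Since the case $r=n$ is NP-hard for spanning trees [1], we now keep $r$ small. The *position* of an item with $l_i<u_i$ is $(m_i-l_i)/(u_i-l_i)$. It equals $1$ in [14] and $1/2$ in the symmetric model, and it is at least $1/2$ exactly when $a_i\ge b_i$.

**Theorem 5** Suppose that $a_i\ge b_i$ for all $i$, or that $a_i\le b_i$ for all $i$. Then problem $r$-RRD can be solved in $n^{r+O(1)}$ time over any matroid given by an independence oracle.

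**Proof.** Enumerate the sets $Z$ with $|Z|\in\{r-1,r\}$, the vectors $\xi\in\{0,1\}^Z$, and the pairs $(\mu,\delta)\in\mathcal K$ that satisfy (C3). As $2^k\binom nk\le2n^k$, there are $n^{r+O(1)}$ choices.

For one choice, let $X$ be the set of all $x\in\{0,1\}^N$ that extend $\xi$ and satisfy (C1) and (C2). On $X$, the value of the certificate is a constant minus $m(x)$. We show that $X$ is described by conditions on single coordinates, computable in polynomial time. The greedy algorithm then maximizes $m(x)$ over $X\cap F$ or finds this set empty. By Theorem 1, the basis with the smallest certificate value over all choices is optimal.

By Lemma 2a, $X$ is described by (C2) and the inequalities
$$G(Z\triangle\{i,j\})\le G(Z),\qquad i\ne j.\tag{8}$$
Recall that $G(Q)$ depends only on the coordinates of $x$ in $Q$. Hence each inequality in (C2) involves at most one unknown coordinate, and so does (8) if $i$ or $j$ is in $Z$.

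Let $y$ attain $H_x(Z)$. It can be computed from $\xi$ alone. Put
$$I=\{i\notin Z:\min\{a_i,b_i\}>\mu\}.$$
If $i\in I$ and $x_i\ne y_i$, then $H_x(Z+i)\ge H_x(Z)+v_i>H_x(Z)+\mu$, contrary to (C2). So we may fix $x_i=y_i$ on $I$. Now (8) involves at most one unknown coordinate whenever $i$ or $j$ is in $Z\cup I$.

Finally, let $i,j\notin Z\cup I$. We claim that (8) follows from (C2). If $v_j\le\mu$, then (2) gives $G(Z+i+j)\le G(Z+i)\le G(Z)$, and the case $v_i\le\mu$ is the same. Otherwise $v_i>\mu\ge\min\{a_i,b_i\}$ and $v_j>\mu\ge\min\{a_j,b_j\}$. This forces $x_i=x_j=1$ when $a\ge b$, and $x_i=x_j=0$ when $a\le b$. Lemma 1b gives
$$G(Z+i+j)\le G(Z+i)+G(Z+j)-G(Z)\le G(Z).\qquad\square$$

The exponent must grow with $r$, even in the one-sided model.

**Proposition 2** For fixed $r\ge2$, every deterministic algorithm for $r$-RRD over matroids given by an independence oracle needs $\Omega(n^{r-1})$ queries in the worst case, even if $m=u$.

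**Proof.** Put $k=r-1$, take $h\ge2k+2$, and let $p=h-k$. Let $N$ be the disjoint union of $A$ and $C$, where $|A|=h$ and $|C|=h-2k$. Items of $C$ have the certain profit $0$. Items of $A$ have $m_i=u_i=1$ and $l_i=-g$, where $g=2p+1$. For a $k$-subset $D$ of $A$, let $M_D$ be the matroid whose bases are all $p$-sets except $A\setminus D$.

Every basis has at least $k$ items in $A$. For a basis $C\cup R$ with $R\subseteq A$ and $|R|=k$, the worst scenario lowers all of $R$. The regret is $gk+p$ if $R\ne D$, and $gk+p-1$ if $R=D$.

If a basis has at least $r$ items in $A$, lowering $r$ of them leaves it a profit of at most $p-gr$. Since $n-r\ge p+1$, some basis avoids the lowered items, and its profit is nonnegative. The regret is then at least $gr-p>gk+p$.

So $C\cup D$ is the unique optimum for $M_D$. The oracle of $M_D$ differs from that of the uniform matroid only on $A\setminus D$. When run on the uniform matroid, a correct algorithm must therefore query all but at most one of these $\binom hk$ sets. $\square$

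The hypothesis of Theorem 5 was used only to rule out a selected item that may fall far together with a rejected item that may rise far. Such pairs can encode implications.

**Theorem 6** Fix $r\ge2$ and rational numbers $0\le\theta'<1/2<\theta\le1$. Problem $r$-RRD is strongly NP-hard for spanning trees, even if every edge has position $\theta$ or $\theta'$.

**Proof.** Put $\rho=(1-\theta)/\theta$ and $\rho'=\theta'/(1-\theta')$. Both are less than 1. A *falling* edge of size $t$ has $(a_i,b_i)=(t,\rho t)$, and a *rising* edge of size $t$ has $(a_i,b_i)=(\rho't,t)$. Their positions are $\theta$ and $\theta'$.

We reduce from 3-SAT. Introduce a *core* edge $e_\ell$ for each literal $\ell$, and a core edge $f_o$ for each occurrence $o$ of a literal in a clause. Form two graphs on the core edges.

- The graph $\mathcal G_1$ has one bundle of parallel edges for each literal $\ell$, consisting of $e_\ell$ and the edges $f_o$ of its occurrences.
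- The graph $\mathcal G_2$ has a parallel pair $e_\ell,e_{\bar\ell}$ for each variable, and a triangle on the three edges $f_o$ of each clause.

In each graph, the pieces are glued at one common vertex.

The *main graph* starts with the core edges drawn pairwise disjoint. Match the two ends of each edge with its two ends in $\mathcal G_1$, and also with its two ends in $\mathcal G_2$. For each vertex of $\mathcal G_1$, connect the corresponding ends by a path of new edges, and call the resulting forest $E_1$. Construct $E_2$ from $\mathcal G_2$ in the same way. Contracting $E_1$ and deleting $E_2$ gives $\mathcal G_1$, while contracting $E_2$ and deleting $E_1$ gives $\mathcal G_2$.

Finally, attach $r-1$ new vertices to the main graph, each by a *pendant pair* of parallel edges. Every spanning tree consists of a spanning tree of the main graph and one edge of each pendant pair. The data are as follows.

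| Edges | Forecast | Type | Size |
|---|---|---|---|
| $E_1$ | $2$ | falling | $W+B$ |
| $e_\ell$ | $1$ | falling | $W$ |
| $f_o$ | $0$ | rising | $W$ |
| $E_2$ | $-1$ | rising | $W+B$ |
| first $r-2$ pendant pairs | $0$ | falling | $W$ |
| last pendant pair | $0$ | falling | $W-2$ |

Let $y^0$ consist of $E_1$ and all the edges $e_\ell$, and put $M_0=m(y^0)$. This is a spanning tree of the main graph. Its edges have forecasts at least 1, and all other edges have forecasts at most 0. Hence $m(y)\le M_0$ for every spanning tree $y$. Moreover, if $m(y)\ge M_0-1$, then the main part of $y$ is
$$y^0\quad\text{or}\quad y^0-e_\ell+f_o\ \text{ with $o$ an occurrence of }\ell.\tag{9}$$

Call a spanning tree *regular* if it contains $E_2$ and avoids $E_1$. Its core edges form a spanning tree of $\mathcal G_2$, so it has one of $e_\ell,e_{\bar\ell}$ for each variable and omits one $f_o$ from each clause. All regular trees have the same forecast profit $M_1$.

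A *conflict* of a regular tree $x$ is a pair $e_\ell\in x$, $f_o\notin x$ in which $o$ is an occurrence of $\ell$. Read $e_\ell\in x$ as "$\ell$ is false", and read the omitted edge of a clause as a literal that is claimed to satisfy it. Then a regular tree without conflicts exists if and only if the formula is satisfiable.

Put $B=2(M_0-M_1)+1$, and let $W\ge3$ be the smallest integer with $\max\{\rho,\rho'\}(W+B)\le W-2$. After clearing the fixed denominators, all data are polynomially bounded integers. Put
$$K=M_0-M_1+rW-2.$$
We claim that $d^r_x\le K$ if and only if $x$ is regular and has no conflict.

Suppose $x$ is not regular. Then some edge $i\in(E_1\cap x)\cup(E_2\setminus x)$ has $v_i=W+B$. Take a regular tree $y$ that differs from $x$ in every pendant pair. Let $Z$ consist of $i$ and the $r-1$ pendant edges of $x$. Then $Z\subseteq x\triangle y$, and
$$d^r_x\ge M_1-M_0+B+rW-2=K+1.$$

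Suppose $x$ is regular and has a conflict $e_\ell,f_o$. Let $y$ have main part $y^0-e_\ell+f_o$ and differ from $x$ in every pendant pair. Let $Z$ consist of $e_\ell$, $f_o$ and the edges of $x$ in the first $r-2$ pendant pairs. Then
$$d^r_x\ge M_0-1-M_1+rW=K+1.$$

Suppose finally that $x$ is regular and has no conflict. Call an edge *heavy* if it is an edge $e_\ell\in x$, an edge $f_o\notin x$, or an edge of $x$ in one of the first $r-2$ pendant pairs. Heavy edges have $v_i=W$, and all other edges have $v_i\le W-2$. Take any tree $y$ and any $Z\subseteq x\triangle y$ with $|Z|\le r$. If $m(y)\le M_0-2$, then $m(y)-m(x)+v(Z)\le K$. Otherwise (9) holds. Since $x$ and $y^0$ agree on the heavy core edges and there is no conflict, $x\triangle y$ contains at most one heavy core edge. So $Z$ has at most $r-1$ heavy edges and $v(Z)\le rW-2$. Again $m(y)-m(x)+v(Z)\le K$, and the claim follows. $\square$

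Theorems 5 and 6 together give a complete classification by positions.

**Corollary 1** Fix $r\ge2$ and a set $\Theta$ of rational numbers in $[0,1]$. Consider $r$-RRD for spanning trees, restricted to instances in which every edge with $l_i<u_i$ has its position in $\Theta$. This problem is polynomially solvable if $\Theta\subseteq[0,1/2]$ or $\Theta\subseteq[1/2,1]$, and it is strongly NP-hard otherwise.

The case $r=1$ is polynomial for all forecasts and all matroids. Indeed, $H_x(\{i\})$ depends only on $x_i$. One tries the at most $2n$ possible values of $\max_iH_x(\{i\})$, forbids the choices that exceed the value tried, and maximizes $m(x)$.

## 6 Conclusions

We extended the $r$-restricted robust deviation criterion to forecasts that may be wrong in both directions. Linear programming duality no longer gives the regret, but on every matroid one parity correction does. This keeps the problem solvable in $O(n^3)$ time over uniform matroids and in polynomial time over partition matroids. For spanning trees and fixed $r\ge2$, the problem is polynomial when the allowed positions lie on one side of the midpoint, the midpoint included, and strongly NP-hard otherwise.

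We have not optimized the polynomial factors in Theorems 4 and 5. Proposition 2 concerns the oracle model only. It leaves open whether, under the hypothesis of Theorem 5, the spanning tree problem can be solved in time $f(r)\,n^{O(1)}$.
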